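# What Do Heavy Tails Cost Diffusion? Minimax Rates and the Price of Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cherkaoui, Halconruy and Ocello (2026) bounded the total variation error of Gaussian and $\alpha$-stable diffusion models on heavy-tailed data. Their bound for the stable model (DLPM) grows linearly with the number of steps $T$, and neither bound has a matching lower bound. We determine the minimax rate $r_n$, up to constants, for every Sobolev smoothness $\beta>0$ and tail index $\gamma>0$. It is polynomially faster than the sampling rate of Yu and Yu (2026), whose optimality was open. Gaussian diffusion trained on suitably smoothed data attains $r_n$. So does DLPM, for every $\alpha$ and with no factor $T$, if its reverse kernels sample the posterior or its long steps are subdivided. With ordinary Gaussian reverse kernels and the posterior-mean denoiser, however, its worst-case error in the criterion of Cherkaoui et al. is of order $r_n+(2-\alpha)$, up to a factor $\log^2 n$ on the second term. That term is caused by jumps of the noise level, and neither more data nor more steps remove it.

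## 1 Introduction

*What do heavy tails cost?* They can enter a diffusion model through the data or through the noise. We show that the two costs are of different kinds. Heavy-tailed (HT) data slow down estimation, but only below an explicit tail index. HT noise has no statistical cost, but it creates a discretization error that survives every refinement of the schedule.

A diffusion model learns to denoise corrupted observations and then runs the corruption backwards (Ho et al., 2020; Song et al., 2021). We study the two models compared by Cherkaoui et al. (2026). These are variance-exploding Gaussian diffusion (VE-GD) and the Denoising Lévy Probabilistic Model (DLPM) of Shariatian et al. (2025).

**Existing guarantees for heavy-tailed targets.** Yu and Yu (2026) obtained a total variation (TV) rate for VE-GD when $\beta\le2$, and asked whether it is minimax. Theorem 2.1 of Cherkaoui et al. builds on their estimates. Theorem 2.2 of Cherkaoui et al. bounds the DLPM error by
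$$
Tm^{-\beta(\alpha)/d}+T\sqrt{(\mathrm{Comp}+\log(1/\delta))/n}+e^{-cT}.
$$
Here $m$ and $\mathrm{Comp}$ measure the size of the network class, and $\beta(\alpha)$ is an assumed smoothness of the reverse dynamics. They leave open a lower bound for the total error, a DLPM guarantee from assumptions on the data alone, and an ordering of the actual errors of the two models. Appendix A discusses further work and the origin of our tools.

**Contributions.** We address all three points, guided by one question:

> *Which part of the sampling error is forced by the data, and which part by the sampler?*

- *On the side of the data*, we find the minimax rate up to constants, including the logarithm at the critical tail index. VE-GD attains it (Theorems 2.1 and 2.2).
- *On the side of the sampler*, we bound the DLPM error under the same assumptions, with no factor $T$ and no complexity term (Theorem 2.3). Gaussian reverse kernels add a jump term, which we also bound from below (Theorem 2.4).

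***Main insight.*** One sample is used at all steps, so its statistical error is paid once. What separates the two models is that **stable noise can cross all relevant noise levels in a single step, however fine the schedule**. A Gaussian reverse kernel responds to such a step by returning nearly the mean of the data.

## 2 Sampling error decomposition

We split the error into a training error, an initialization error and, for DLPM, a discretization error. All proofs are in Appendix B.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, $\phi_\tau$ for the density of $\mathcal N(0,\tau I_d)$, and $Z,Z_t$ for independent standard Gaussian vectors. The data $X^{(1)},\dots,X^{(n)}$, $n\ge3$, are i.i.d. with density $p$ on $\mathbb R^d$. Fix $\beta,\gamma,L>0$, $M\ge1$ and $\alpha_0\in(0,2)$. Unless stated otherwise, constants depend only on these, on $d$, and on the fixed functions $\chi,K$ below.

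**Assumption 2.1 (Tail behavior).** $\int_{|x|>r}p\le Mr^{-\gamma}$ for all $r\ge1$.

**Assumption 2.2 (Regularity).** $\|p\|_{W^{\beta,2}}^2:=\int(1+|\xi|^2)^\beta|\mathcal Fp(\xi)|^2\,d\xi\le L^2$, where $\mathcal F$ is the Fourier transform.

Let $\mathcal C$ be the class of densities satisfying both assumptions. Put $s=\frac{\beta}{2\beta+d}$, $\gamma_*=d+\frac{d^2}{2\beta}$, and
$$
r_n=\begin{cases}
n^{-s}, & \gamma>\gamma_*,\\
n^{-s}(\log n)^{1/2+s}, & \gamma=\gamma_*,\\
n^{-1/(1+d/\beta+\gamma_*/\gamma)}, & \gamma<\gamma_*.
\end{cases}
\tag{1}
$$
We also use
$$
r_{n,\delta}=r_n+\sqrt{\frac{\log(1/\delta)}n},\qquad
a=\frac{\gamma\min\{\beta,2\}}{2\gamma+d},\qquad
\iota(\sigma)=\int\min\{1,|x|/\sigma\}\,p(x)\,dx .
$$
For $\sigma\ge2$, Assumption 2.1 gives $\iota(\sigma)\lesssim\sigma^{-\min\{\gamma,1\}}$, with an extra factor $\log\sigma$ if $\gamma=1$.

**Training loss.** A denoiser is a Borel map $D:\mathbb R^d\times(0,\infty)\to\mathbb R^d$. Its score is $(D(x,\tau)-x)/\tau$. Given a training law $\nu$ and a measure $w$ on noise levels, the denoising loss is
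$$
\mathcal L_\nu(D)=\int\mathbb E\,|D(X+\sqrt\tau Z,\tau)-X|^2\,w(d\tau),\qquad X\sim\nu .
$$
Let $D_\nu(x,\tau)=\mathbb E[X\mid X+\sqrt\tau Z=x]$ and
$$
\eta_\nu(D)^2=\int\mathbb E\,|(D-D_\nu)(X+\sqrt\tau Z,\tau)|^2\,w(d\tau).
\tag{2}
$$
For compactly supported $\nu$ and finite $w$, this equals $\mathcal L_\nu(D)-\min\mathcal L_\nu$. It is an excess *training* loss: when $\nu$ is built from the sample, it does not involve $p$.

**Training laws.** We use either the empirical measure $P_n$ or the following smoothed version.

Fix a smooth, radial, nonincreasing $\chi$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge3/2$. Let $R_k=2^k$, $\chi_0=\chi$, and $\chi_k(x)=\chi(x/R_k)-\chi(x/R_{k-1})$ for $k\ge1$. Then $\chi_k\ge0$ and $\sum_k\chi_k=1$. Fix a Lipschitz kernel $K$ supported in $B(0,1)$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Write $K_h=h^{-d}K(\cdot/h)$.

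Let $J_n=\log n$ if $\gamma=\gamma_*$, and $J_n=1$ otherwise. With $\bar X^{(i)}=X^{(i)}\mathbf 1\{|X^{(i)}|\le n^{1/\gamma}\}$, set
$$
h_k=\Big(\frac{J_n}{nR_k^\gamma}\Big)^{\frac1{2\beta+d}},\qquad
\hat f_n=\frac1n\sum_{i=1}^n\sum_{k\ge0}\chi_k(\bar X^{(i)})\,K_{h_k}(\cdot-\bar X^{(i)}),\qquad
\hat p_n=\frac{(\hat f_n)_+}{\int(\hat f_n)_+}.
\tag{3}
$$
The law $\hat p_n$ is supported in $B(0,n^{1/\gamma}+1)$. For $\beta\le2$ we may take $K$ to be a symmetric density. Training on $\hat p_n$ then amounts to jittering each observation, with *less* jitter in the tails. For $\beta>2$ one jitters with $|K|/\|K\|_1$ and adds a rejection step, whose acceptance probability is at least $1/\|K\|_1$.

**Proposition 2.1 (Networks reach small excess loss).** Let $\nu$ be supported in $B(0,R)$ and let $\int(1+\tau^{-1})\,w(d\tau)\le W$, with $R,W\ge1$. For each $\varepsilon\in(0,1)$ there is a bounded ReLU network $\Phi$, with at most $(2RW/\varepsilon)^{C(d)}$ parameters, such that $D(x,\tau)=\Phi(x/\tau,1/\tau)$ satisfies $\eta_\nu(D)\le\varepsilon$.

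### 2.1 Sampling error of VE-GD

**Reverse dynamics.** For $0<t_0\le1<T$ and bounded $D$, the sampler is the weak solution of
$$
d\widehat Y_t=\frac{D(\widehat Y_t,T-t)-\widehat Y_t}{T-t}\,dt+dB_t,\qquad \widehat Y_0\sim\phi_T .
$$
Let $q^D$ be the law of $\widehat Y_{T-t_0}$. The loss uses $w(d\tau)=\tau^{-2}\mathbf 1_{[t_0,T]}(\tau)\,d\tau$, which is ordinary denoising score matching.

**Theorem 2.1 (Sampling error of VE-GD).** Let $p\in\mathcal C$.

**(a)** *Smoothed data.* With probability at least $1-\delta$, simultaneously for all $t_0$, $T$ and bounded $D$,
$$
\mathrm{TV}(p,q^D)\lesssim
\underbrace{r_{n,\delta}+t_0^{a}+\eta_{\hat p_n}(D)}_{\text{training error}}
+\underbrace{\iota(\sqrt T)}_{\text{initialization error}} .
$$

**(b)** *Raw data.* Let $v=1/(nt_0^{d/2})$. Every bounded, possibly data-dependent $D$ satisfies
$$
\mathbb E\,\mathrm{TV}(p,q^D)\lesssim
v^{\min\{\frac12,\frac{\gamma}{\gamma+d}\}}+t_0^a+\mathbb E\min\{1,\eta_{P_n}(D)\}+\iota(\sqrt T),
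$$
where the first term is multiplied by $\log(e+1/v)$ if $\gamma=d$.

In (a), the statistical term does not deteriorate as $t_0\to0$. Take $t_0=n^{-1/a}$ and $T\ge n^{2/\min\{\gamma,1\}}$. Proposition 2.1 applies with $W=2t_0^{-2}$. Consider any class of bounded networks containing those of a suitable polynomial size. Every minimizer of the loss over this class, up to tolerance $1/n$, has $\eta_{\hat p_n}(D)\lesssim n^{-1/2}$ and hence error $O(r_{n,\delta})$. No upper limit on the size of the class is needed.

Part (b) concerns the unmodified training procedure. For $\gamma\le d$, its estimation exponent is twice the exponent $\gamma/(2(\gamma+d))$ obtained by Yu and Yu for tail index $\gamma$. If $\gamma<d$ and $\beta\le2$, balancing the first two terms gives exactly $r_n$, so early stopping alone suffices. Proposition 2.1 applies here too, because $P_n$ is supported in $B(0,n^{2/\gamma})$ with probability at least $1-M/n$.

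**Matching lower bound.**

**Theorem 2.2 (Minimax rate).** Let $L$ and $M$ exceed constants depending on $d,\beta,\gamma$. For all large $n$,
$$
\inf_{\hat q}\ \sup_{p\in\mathcal C}\ \mathbb E\,\mathrm{TV}(p,\hat q)\asymp r_n ,
$$
where $\hat q$ ranges over probability laws built from the sample and independent randomness. The lower bound holds already for densities within a factor $2$ of $p^\circ(x)\propto(1+|x|^2)^{-(d+\gamma)/2}$ that coincide with $p^\circ$ outside a compact set.

Thus $r_n$ is also the minimax rate under the pointwise tail bound assumed by Yu and Yu. Their sampling rate is slower for all parameter values (Section 3), so the answer to their question is negative.

### 2.2 Sampling error of DLPM

**Forward chain.** Let $\alpha\in[\alpha_0,2]$ and $\rho=\alpha/2$. The DLPM state has the form $Y_t=a_tY_0+b_tS_\alpha$ in law, with $S_\alpha$ isotropic $\alpha$-stable. We work with $X_t=Y_t/a_t$ and $\sigma_t=b_t/a_t$. A schedule is then a sequence $0=\sigma_0<\sigma_1<\dots<\sigma_T$, with $T\ge2$.

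Let $A=(A_t)$ be i.i.d. with $\mathbb Ee^{-zA_t}=e^{-(2z)^\rho}$ for $z\ge0$. The chain is
$$
X_t=X_{t-1}+\sqrt{\tau_t-\tau_{t-1}}\,Z_t,\qquad
\tau_t=\sum_{j\le t}(\sigma_j^\alpha-\sigma_{j-1}^\alpha)^{1/\rho}A_j .
$$
Given $A$, it is a Gaussian chain on a random grid of noise levels, and $\tau_t$ has the law of $\sigma_t^2A_1$. For $\alpha=2$ the grid is deterministic.

**Reverse chain.** Given $A$, draw $\widehat X_T\sim\phi_{\tau_T}$. Marginally, this is the stable prior $\sigma_TS_\alpha$. With $\lambda_t=\tau_{t-1}/\tau_t$, the Gaussian reverse kernel of Shariatian et al. is
$$
\widehat X_{t-1}=\lambda_t\widehat X_t+(1-\lambda_t)D(\widehat X_t,\tau_t)+\sqrt{\tau_{t-1}(1-\lambda_t)}\,Z_t .
\tag{4}
$$
As in the analysis of Cherkaoui et al., the denoiser has access to $A$, here through $\tau_t$. We stop at $t=1$, write $q_A^D$ for the law of $\widehat X_1$ given $A$, and use their criterion
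$$
\mathcal E(D)=\mathbb E_A\,\mathrm{TV}(p,q_A^D).
$$
It dominates the error $\mathrm{TV}(p,\mathbb E_Aq_A^D)$ of the unconditional output. The variational loss corresponds to
$$
w=\mathbb E_A\sum_{t=2}^T(\tau_{t-1}^{-1}-\tau_t^{-1})\,\delta_{\tau_t}.
\tag{5}
$$

We also allow arbitrary reverse kernels $Q=(Q_t)_{t=1}^T$, which may depend on $A$ and are run down to $t=0$. Let $k_t$ be the exact reverse kernels, given $A$, of the forward chain $(X_t)$ started from $\hat p_n$. Set
$$
\eta(Q)^2=\mathbb E\sum_{t=1}^T\mathrm{KL}\big(k_t(X_t,\cdot)\,\|\,Q_t(X_t,\cdot)\big).
$$
The kernel $k_t$ is (4) with $D(\widehat X_t,\tau_t)$ replaced by a draw from the density proportional to $\hat p_n(y)\phi_{\tau_t}(\widehat X_t-y)$. This *posterior-sampling* chain has $\eta(Q)=0$.

**Theorem 2.3 (Sampling error of DLPM).** Let $p\in\mathcal C$. With probability at least $1-\delta$, the following hold simultaneously for all $\alpha\in[\alpha_0,2]$, all $T$ and all schedules.

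**(a)** *Arbitrary kernels.* For every $Q$,
$$
\mathbb E_A\,\mathrm{TV}\big(p,\mathrm{Law}(\widehat X_0\mid A)\big)\lesssim r_{n,\delta}+\eta(Q)+\iota(\sigma_T).
$$

**(b)** *Gaussian kernels.* Suppose that $\sigma_1\le1$ and $(\sigma_t/\sigma_{t-1})^\alpha\le1+\kappa$ for $t\ge2$, where $\kappa\le1$. Put $\ell=\log(n/\sigma_1)$, $\bar a=\min\{2a,\alpha_0/2\}$, and $\Psi(x)=x\log(e+1/x)$ with $\Psi(0)=0$. For every bounded $D$,
$$
\mathcal E(D)\lesssim
\underbrace{r_{n,\delta}+\sigma_1^{\bar a}+\eta_{\hat p_n}(D)}_{\text{training error}}
+\underbrace{\sqrt{\kappa\ell}}_{\text{step size}}
+\underbrace{\Psi\big((2-\alpha)\ell\big)}_{\text{jumps}}
+\underbrace{\iota(\sigma_T)}_{\text{initialization error}} .
$$

**(c)** *Subdivided jumps.* In the setting of (b), add to the grid all points $(1+\kappa)^j$, $j\in\mathbb Z$, that lie in $(\tau_1,\tau_T)$. Use the enlarged grid in (4) and (5). Then the bound in (b) holds without the jump term, and the expected number of steps is $O(T)$.

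Cherkaoui et al. assume $\gamma>1$ and $\sigma_T\gtrsim e^{cT}$. In that setting, posterior sampling has error
$$
O\big(r_{n,\delta}+e^{-cT}\big).
$$
Exponentially fast initialization and minimax estimation therefore hold together.

The term $\eta_{\hat p_n}(D)$ does not hide a factor $T$. The weights in (5) telescope, so
$$
\int(1+\tau^{-1})\,w(d\tau)\le\mathbb E[\tau_1^{-1}+\tau_1^{-2}]\lesssim\sigma_1^{-4}.
$$
By Proposition 2.1, the network size needed for $\eta_{\hat p_n}(D)\le n^{-1/2}$ is polynomial in $n/\sigma_1$ and independent of $T$.

**A lower bound caused by jumps.** The jump term in (b) cannot be dropped, even if $p$ is known.

**Assumption 2.3.** For some $q\in(1,2]$, $\int|x|^qp(x)\,dx<\infty$. Moreover, $p$ is continuous and positive in a neighborhood of its mean.

This covers the isotropic stable and Student targets with tail index above $1$.

**Theorem 2.4 (Error floor).** Let $p\in\mathcal C$ satisfy Assumption 2.3, and let $\nu=p$ or $\nu=\hat p_n$. There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which the following hold for every $\alpha\in[\alpha_0,2)$.

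**(a)** There are $c,\sigma_*>0$, depending on $p$ but not on $\alpha$ or $n$, such that for every $T$ and every schedule with $\sigma_1\le\sigma_*$ and $\sigma_T\ge1$,
$$
\mathcal E(D_\nu)\ge c\,(2-\alpha).
$$

**(b)** Suppose $d>\alpha q/(q-1)$. There are $c',\sigma_*'>0$, depending on $p$ and $\alpha$ but not on $n$, such that for every $T$ and every schedule with $\sigma_1\le\sigma_*'$ and $\sigma_T\ge1$,
$$
\mathrm{TV}\big(p,\mathbb E_Aq_A^{D_\nu}\big)\ge c' .
$$

Both bounds persist, with halved constants, for every $D$ with $\eta_\nu(D)$ below a positive threshold. This threshold may depend on $\nu$, $\alpha$ and the schedule.

Part (b) says that the generated law itself is inconsistent. For targets with finite variance, it applies to every $\alpha<2$ as soon as $d\ge4$. For tail index $1.7$ and $\alpha=1.8$, it applies when $d\ge5$.

### 2.3 Comparison between the statistical error and the jump error

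**Corollary 2.1 (Ordering of the actual errors).** Let $L,M$ be sufficiently large. Take any schedule as in Theorem 2.3(b) with $\sigma_1=n^{-1/\bar a}$, $\sigma_T\ge n^{1/\min\{\gamma,1\}}$ and $\kappa\le r_n^2/\log n$. For all large $n$, uniformly in $T$ and $\alpha\in[\alpha_0,2]$,
$$
r_n+(2-\alpha)\ \lesssim\ \sup_{p\in\mathcal C}\mathbb E\,\mathcal E(D_{\hat p_n})\ \lesssim\ r_n+(2-\alpha)\log^2n .
$$

With kernels (4) and exact training, Gaussian noise is thus minimax optimal, while each fixed $\alpha<2$ leaves a nonvanishing error.

**Why the statistical error does not accumulate.** Proposition H.1 of Cherkaoui et al. constructs $T$ kernels whose errors add up linearly. Those errors are chosen separately at each step. The kernels $k_t$ all come from the single law $\hat p_n$, and their composition maps $\hat p_n*\phi_{\tau_T}$ back to $\hat p_n$. Their combined statistical error is of order $\mathrm{TV}(p,\hat p_n)$ for every $T$.

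**Scope of the comparison.**

- Our tuning uses $\beta$ and $\gamma$. The loss averages exactly over the injected noise, and we do not analyze the optimizer.
- Theorem 2.3 replaces the Hölder hypothesis of Cherkaoui et al. on the reverse dynamics by Assumptions 2.1 and 2.2. We claim no implication between these hypotheses.
- Theorem 2.4 concerns denoisers that see $\tau_t$. The practical version of DLPM withholds $A$ from the network and modifies the loss. The theorem does not cover that version.

## 3 Benchmark of rates

Our comparison is analytic. Write each rate as $n^{-1/\vartheta}$, ignoring logarithms, so that accuracy $\varepsilon$ requires $\varepsilon^{-\vartheta}$ samples. Let $H=d/\beta+d^2/(2\beta\gamma)$. The table assumes $\beta\le2$ and $\gamma>1$, the range of the earlier results. The last two columns use $\beta=2$ and $\gamma=1.7$.

| Guarantee for tail index $\gamma$ | $\vartheta$ (lower is better) | $d=1$ | $d=5$ |
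|---|---|---|---|
| Cherkaoui et al., Theorem 2.1 | $2+3d/\gamma+H$ | 4.41 | 17.00 |
| Yu and Yu, Theorem 4 | $2+2d/\gamma+H$ | 3.82 | 14.06 |
| Theorem 2.1(b), raw data | $\max\{2,\,1+d/\gamma\}+H$ | 2.65 | 10.12 |
| Theorems 2.1(a) and 2.2, minimax | $\max\{2+d/\beta,\ 1+d/\gamma+H\}$ | 2.50 | 10.12 |

The first two rows require a change of parameter. Yu and Yu assume $p(x)\lesssim(1+|x|)^{-(d+\gamma'+1)}$, which has tail index $\gamma=\gamma'+1$. Cherkaoui et al. define $\gamma$ as the tail index but retain $\gamma+1$ in the exponents. We have replaced it by $\gamma$.

Without this correction, their bound cannot hold uniformly over $\mathcal C$. For $(d,\beta,\gamma)=(10,1,2)$ it would give $\vartheta=116/3$, whereas Theorem 2.2 forces $\vartheta\ge41$.

## 4 Conclusion

In total variation, HT data cost nothing in rate above the tail index $\gamma_*=d+d^2/(2\beta)$, and (1) gives their exact cost at and below it. Both Gaussian and stable noising can attain this rate, however long the horizon. Stable noise does require a reverse kernel that can undo a large jump. Posterior sampling and subdivision do so, while one Gaussian step based on the posterior mean does not.

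Two questions remain. The first is the factor $\log^2n$ in Corollary 2.1. The second is whether the floor of Theorem 2.4 extends to networks that do not observe $A$.

## Appendix A. Related work

**Rates for diffusion models.** Minimax rates are known for compactly supported or sub-Gaussian targets (Oko et al., 2023; Zhang et al., 2024; Dou et al., 2024; Gao, 2026). For polynomial tails, the best sampling rate we know of is that of Yu and Yu (2026). Fassina et al. (2026) study initialization for HT targets.

**Heavy-tailed noise.** Hammani and Boyer (2026) analyze a continuous stable sampler in Wasserstein distance, assuming an accurate score. They show that matching tail indices helps extreme quantiles. This is compatible with our results, since their sampler differs and a TV bound does not constrain events of very small probability. Jiao et al. (2026) anneal $\alpha$ to $2$ during sampling and evaluate the method empirically.

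**Density estimation.** Goldenshluger and Lepski (2014, Section 4) treat $L^1$ loss for bounded Nikol'skii densities whose maximal function lies in $L^\theta$. The powers of $n$ in (1) correspond to their exponents in the limit $\theta\downarrow d/(d+\gamma)$, so we do not claim these powers as new to density estimation. Our result uses only a tail probability, allows unbounded densities, and is exact up to constants, including at $\gamma_*$. Smaller bandwidths in low-density regions also appear in Patschkowski and Rohde (2016).

**Origin of the tools.** The identity behind (2) is due to Vincent (2011). Comparing a trained sampler with a kernel estimator is an idea used by Li et al. (2024) and Kunkel and Trabs (2025). Lemma B.2 follows the Girsanov and stochastic localization approach of Chen et al. (2023), Montanari (2023) and Benton et al. (2024). Theorem 2.2 uses Assouad's method (Tsybakov, 2009). Gaussian kernels are known to be inadequate for long steps (Xiao et al., 2022). Theorem 2.4 shows that DLPM cannot avoid such steps, and quantifies their effect.

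## Appendix B. Proofs

### B.1 The smoothed training law

Since $d/2=s\gamma_*$, the bandwidths in (3) satisfy
$$
e_k:=R_k^{d/2}h_k^\beta=(J_n/n)^sR_k^{s(\gamma_*-\gamma)},\qquad nR_k^\gamma h_k^{2\beta+d}=J_n,\qquad h_k\le1.
\tag{6}
$$

**Lemma B.1.** Let $p\in\mathcal C$ and $\Delta_n=\|\hat f_n-p\|_1$. Then $\mathrm{TV}(p,\hat p_n)\le\Delta_n$ and $\mathbb E\Delta_n\lesssim r_n$. Moreover, $\Delta_n\lesssim r_{n,\delta}$ with probability at least $1-\delta$.

*Proof.* **Reductions.** We have $\|(\hat f_n)_+-p\|_1\le\Delta_n$. Normalizing changes $(\hat f_n)_+$ by $|\int(\hat f_n)_+-1|\le\Delta_n$ in $L^1$. This gives the first claim. Changing one observation changes $\Delta_n$ by at most $2\|K\|_1/n$, so McDiarmid's inequality reduces the last claim to the second.

Define
$$
\tilde f_k=\frac1n\sum_i\chi_k(X^{(i)})K_{h_k}(\cdot-X^{(i)}),\qquad \tilde f=\sum_k\tilde f_k .
$$
The expected number of observations with $|X^{(i)}|>n^{1/\gamma}$ is at most $M$. Hence $\mathbb E\|\hat f_n-\tilde f\|_1\lesssim1/n$, and it suffices to bound $\sum_k\mathbb E\|\tilde f_k-\chi_kp\|_1$.

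**One shell.** Let $L_k=\|\chi_kp\|_{W^{\beta,2}}$. Lemma C.1 gives $\sum_kL_k^2\lesssim1$, and Assumption 2.1 gives $\int\chi_kp\lesssim R_k^{-\gamma}$. Both $\tilde f_k$ and $\chi_kp$ vanish outside $B(0,3R_k)$.

The moment conditions imply $|1-\mathcal FK(\xi)|\lesssim|\xi|^\beta$. Since $\mathbb E\tilde f_k=K_{h_k}*(\chi_kp)$, Cauchy–Schwarz and Plancherel give
$$
\|\mathbb E\tilde f_k-\chi_kp\|_1\lesssim R_k^{d/2}h_k^\beta L_k=L_ke_k .
$$
By Cauchy–Schwarz and (6),
$$
\mathbb E\|\tilde f_k-\mathbb E\tilde f_k\|_1\lesssim R_k^{d/2}\Big(\int\operatorname{Var}\tilde f_k\Big)^{1/2}
\lesssim R_k^{d/2}\Big(\frac{R_k^{-\gamma}}{nh_k^d}\Big)^{1/2}=J_n^{-1/2}e_k .
$$
Also $\mathbb E\|\tilde f_k\|_1\le\|K\|_1\int\chi_kp$. Therefore
$$
\mathbb E\|\tilde f_k-\chi_kp\|_1\lesssim\min\big\{(L_k+J_n^{-1/2})e_k,\ R_k^{-\gamma}\big\}.
$$

**Summation.** If $\gamma>\gamma_*$, the $e_k$ decrease geometrically and the sum is $O(n^{-s})$.

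If $\gamma<\gamma_*$, the $e_k$ increase geometrically. Split the sum at the solution $R_*$ of $n^{-s}R_*^{s(\gamma_*-\gamma)}=R_*^{-\gamma}$. Both parts are $O(R_*^{-\gamma})$, and $R_*^{-\gamma}=r_n$.

If $\gamma=\gamma_*$, the shells with $R_k^\gamma>n$ contribute $O(1/n)$. There are $O(\log n)$ other shells, each with $e_k=(\log n/n)^s$. By Cauchy–Schwarz they contribute $O\big((\log n/n)^s\sqrt{\log n}\big)=O(r_n)$. ∎

### B.2 The reverse dynamics and Proposition 2.1

For a law $\nu$ with a finite mean, define
$$
m(U,u)=\frac{\int y\,e^{y\cdot U-u|y|^2/2}\,\nu(dy)}{\int e^{y\cdot U-u|y|^2/2}\,\nu(dy)},\qquad\text{so that}\qquad D_\nu(x,\tau)=m(x/\tau,1/\tau).
\tag{7}
$$
Use the variables $u=1/\tau$ and $U=x/\tau$. The VE-GD sampler becomes $d\widehat U_u=D(\widehat U_u/u,1/u)\,du+dW_u$ on $[1/T,1/t_0]$, with $W$ a Brownian motion. With $u_t=1/\tau_t$ and $\widehat U_t=u_t\widehat X_t$, the update (4) becomes its Euler scheme:
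$$
\widehat U_{t-1}=\widehat U_t+(u_{t-1}-u_t)D(\widehat X_t,\tau_t)+\sqrt{u_{t-1}-u_t}\,Z_t,\qquad \widehat U_T\sim\phi_{u_T}.
\tag{8}
$$

**Lemma B.2.** Let $\nu$ be supported in $B(0,R)$ and let $D$ be bounded.

(i) For VE-GD, $\mathrm{TV}(\nu*\phi_{t_0},q^D)\le\eta_\nu(D)+\mathrm{TV}(\nu*\phi_T,\phi_T)$.

(ii) Fix a grid $0<\tau_1<\dots<\tau_T$. Let $\xi_t=\tau_t/\tau_{t-1}-1$, and let $\eta$ be given by (2) and (5) for this grid. For every $T'\le T$, the chain (4) satisfies
$$
\mathrm{TV}\big(\nu*\phi_{\tau_1},\mathrm{Law}(\widehat X_1)\big)\le
\eta+(d+2)\min\Big\{1,\Big(\sum_{t=2}^{T'}\xi_t^2\Big)^{1/2}\Big\}
+\frac{R\,\mathbf 1\{T'<T\}}{\sqrt{\tau_{T'}}}+\mathrm{TV}(\nu*\phi_{\tau_T},\phi_{\tau_T}).
$$

*Proof.* Let $U_u=uX+W_u$ with $X\sim\nu$, and put $m_u=m(U_u,u)$. Then $U_u/u\sim\nu*\phi_{1/u}$, and $U$ has drift $m_u$ in its own filtration (Fact C.2). By data processing, giving the sampler the same initial law as $U$ costs the last term in each bound. After this change, Girsanov's formula in case (i) gives $2\,\mathrm{KL}=\eta_\nu(D)^2$ between the path laws. Pinsker's inequality proves (i).

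In case (ii), the sampler's drift is frozen on each interval $[u_t,u_{t-1}]$. Martingale increments are orthogonal to the past, so
$$
2\,\mathrm{KL}=\eta^2+\sum_{t=2}^T\int_{u_t}^{u_{t-1}}\mathbb E|m_u-m_{u_t}|^2\,du .
$$
Let $\Sigma_u=\operatorname{Cov}(X\mid U_u)$. Then
$$
\|\Sigma_u\|_F\le\operatorname{tr}\Sigma_u\le\mathbb E\big[|X-U_u/u|^2\mid U_u\big],
$$
and hence $\mathbb E\|\Sigma_u\|_F^2\le\mathbb E|W_u/u|^4=d(d+2)/u^2$. By Fact C.2 and Itô's isometry,
$$
\mathbb E|m_u-m_{u_t}|^2\le d(d+2)(u-u_t)/u_t^2 .
$$
The $t$-th integral is thus at most $d(d+2)\xi_t^2/2$. For $t>T'$ we use instead $\mathbb E|m_u-m_{u_t}|^2\le R^2$; these integrals sum to at most $R^2u_{T'}$. Pinsker's inequality and $\mathrm{TV}\le1$ finish the proof. ∎

**Proof of Proposition 2.1.** The map (7) is defined on all of $\mathbb R^{d+1}$ and bounded by $R$. Its partial derivatives are covariances of $y$ with $y_j$ or with $-|y|^2/2$, so they are $O(R^3)$.

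Let $B\ge1$ and $\varepsilon'\in(0,1)$. Rescaling Fact C.4 gives a network of size polynomial in $BR/\varepsilon'$ that approximates each coordinate of $m$ within $\varepsilon'$ on $[-B,B]^{d+1}$. Clip its outputs to $[-R,R]$ with one more layer. By Markov's inequality, $(U_u,u)$ leaves the cube with probability $O(R(1+u)/B)$. Thus
$$
\eta_\nu(D)^2\le C(d)\,W\,(\varepsilon'^2+R^3/B).
$$
Choose $\varepsilon'^2=R^3/B=\varepsilon^2/(2C(d)W)$. ∎

### B.3 Gaussian VE diffusion: proof of Theorem 2.1

**Early-stopping error.** Let $b=\min\{\beta,2\}$, $\tau\le1$ and $R\ge1$. Plancherel's identity gives $\|p-p*\phi_\tau\|_2\lesssim\tau^{b/2}$. Therefore
$$
\mathrm{TV}(p,p*\phi_\tau)=\int(p-p*\phi_\tau)_+\lesssim R^{d/2}\tau^{b/2}+R^{-\gamma}.
$$
Taking $R=\tau^{-b/(2\gamma+d)}$ gives $\mathrm{TV}(p,p*\phi_\tau)\lesssim\tau^a$.

**Initialization error.** We have $\mathrm{TV}(\phi_\tau(\cdot-x),\phi_\tau)\le\min\{1,|x|/\sqrt\tau\}$. By convexity, both $\mathrm{TV}(p*\phi_\tau,\phi_\tau)$ and $\mathbb E\,\mathrm{TV}(P_n*\phi_\tau,\phi_\tau)$ are at most $\iota(\sqrt\tau)$.

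**Part (a).** Convolution contracts TV. Hence, for all $\tau>0$,
$$
\mathrm{TV}(p,\hat p_n*\phi_\tau)\lesssim\Delta_n+\min\{1,\tau^a\},\qquad
\mathrm{TV}(\hat p_n*\phi_\tau,\phi_\tau)\le\Delta_n+\iota(\sqrt\tau).
\tag{9}
$$
Combine (9) with Lemmas B.1 and B.2(i).

**Part (b).** By the preceding estimates and Lemma B.2(i), it remains to compare $g=p*\phi_{t_0}$ with $\hat g=P_n*\phi_{t_0}$. We may assume $v\le1$. Since $\mathbb E\hat g=g$ and $\operatorname{Var}\hat g(x)\le vg(x)$,
$$
\mathbb E\,\mathrm{TV}(g,\hat g)=\int\mathbb E(g-\hat g)_+\le\int\min\{g,\sqrt{vg}\}
\lesssim\sum_{k\ge0}\min\Big\{R_k^{-\gamma},\sqrt{vR_k^{d-\gamma}}\Big\}.
$$
The last step is Cauchy–Schwarz on dyadic shells. It uses that $g$ satisfies Assumption 2.1 with another constant, because $t_0\le1$.

Split the sum at $R_k^{d+\gamma}=1/v$. It is $O(v^{\gamma/(\gamma+d)})$ for $\gamma<d$, $O(\sqrt v\log(e+1/v))$ for $\gamma=d$, and $O(\sqrt v)$ for $\gamma>d$. ∎

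### B.4 Proof of Theorem 2.2

The upper bound is Lemma B.1.

**Construction.** Call $k$ admissible if $e_k\le R_k^{-\gamma}$. Define a set $\mathcal K$ of admissible indices as follows:

- if $\gamma>\gamma_*$, take only $k=0$;
- if $\gamma<\gamma_*$, take only the largest admissible $k$;
- if $\gamma=\gamma_*$, take all admissible $k$.

By (6), in each case and for large $n$,
$$
|\mathcal K|\asymp J_n,\qquad J_n^{-1/2}\sum_{k\in\mathcal K}e_k\asymp r_n .
\tag{10}
$$
For $k\in\mathcal K$, place $N_k\asymp(R_k/h_k)^d$ disjoint cubes of side $h_k$ in $\{\frac34R_k\le|x|\le R_k\}$, where $\chi_k=1$. This is possible for large $n$, since $h_k\le h_0\to0$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$, and a small $c>0$. For a cube $I=x_I+(0,h_k)^d$ in shell $k$, and signs $\omega_I\in\{-1,1\}$, put
$$
\psi_I(x)=cJ_n^{-1/2}e_kR_k^{-d}\,\psi\Big(\frac{x-x_I}{h_k}\Big),\qquad
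p_\omega=p^\circ+\sum_I\omega_I\psi_I .
$$

**Membership in the class.** Admissibility gives $|\psi_I|\le cR_k^{-d-\gamma}\le p^\circ/2$ on $I$, for small $c$. So $p_\omega$ is a density between $p^\circ/2$ and $3p^\circ/2$. It satisfies Assumption 2.1 for large $M$.

Let $g_k$ be the sum of the perturbations in shell $k$. Their supports are disjoint, so
$$
\|g_k\|_{W^{j,2}}\lesssim cJ_n^{-1/2}e_kR_k^{-d/2}h_k^{-j}\qquad\text{for } j=0 \text{ and } j=\lceil\beta\rceil .
$$
Hölder's inequality on the Fourier side extends this to $j=\beta$, giving $\|g_k\|_{W^{\beta,2}}\lesssim cJ_n^{-1/2}$. Since $g_k=\chi_kg_k$, Lemma C.1 and (10) yield $\|p_\omega-p^\circ\|_{W^{\beta,2}}\lesssim c$. All derivatives of $p^\circ$ are square integrable. Hence $p_\omega\in\mathcal C$ for large $L$.

**Lower bound.** Suppose that $\omega$ and $\omega'$ differ only at a cube $I$ in shell $k$. By (6),
$$
\mathrm{KL}(p_\omega^{\otimes n}\|p_{\omega'}^{\otimes n})\le8n\int\frac{\psi_I^2}{p^\circ}\lesssim c^2\,nJ_n^{-1}R_k^\gamma h_k^{2\beta+d}=c^2 .
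$$
For small $c$, the two product laws are within $1/2$ in TV. Thus, for uniformly random $\omega$, every estimator of $\omega_I$ errs with probability at least $1/4$.

Given $\hat q$, let $\hat\omega_I$ be the sign of $\int\operatorname{sgn}(\psi_I)\,d(\hat q-p^\circ)$, with ties broken arbitrarily. If $\hat\omega_I\ne\omega_I$, then $|\hat q-p_\omega|(I)\ge\|\psi_I\|_1$. Averaging over $\omega$ and using (10),
$$
\sup_\omega\mathbb E\,\mathrm{TV}(p_\omega,\hat q)\ge\frac18\sum_I\|\psi_I\|_1\asymp J_n^{-1/2}\sum_{k\in\mathcal K}e_k\asymp r_n .\qquad∎
$$

### B.5 DLPM: proof of Theorem 2.3

We fix the sample and prove the bounds with $\Delta_n$ in place of $r_{n,\delta}$. Lemma B.1 then gives the theorem, as well as its version in expectation. Let $\nu=\hat p_n$ and $R=n^{1/\gamma}+1$.

**Initialization and early stopping.** We have $\iota(\sigma\sqrt{A_1})\le\iota(\sigma)\max\{1,A_1^{-1/2}\}$. By (9) and the moments in Fact C.3,
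$$
\mathbb E_A\mathrm{TV}(\nu*\phi_{\tau_T},\phi_{\tau_T})\lesssim\Delta_n+\iota(\sigma_T),\qquad
\mathbb E_A\mathrm{TV}(p,\nu*\phi_{\tau_1})\lesssim\Delta_n+\mathbb E\tau_1^{\bar a/2}\lesssim\Delta_n+\sigma_1^{\bar a}.
\tag{11}
$$

**Part (a).** Given $A$, start both reverse chains from $\nu*\phi_{\tau_T}$. The kernels $k_t$ then output $\nu$. By the chain rule for KL and the inequalities of Pinsker and Jensen, the output of $Q$ is within $\eta(Q)$ of $\nu$ in expected TV. Add the first bound in (11) and $\mathrm{TV}(p,\nu)\le\Delta_n$.

**Part (b): removing the horizon.** Let $T'$ be the first index with $\sigma_{T'}\ge R\sqrt n$, or $T$ if there is none. Put $\kappa_t=(\sigma_t/\sigma_{t-1})^\alpha-1\le\kappa$. All sums below run over $2\le t\le T'$.

We have $\sigma_{T'}\le2^{1/\alpha}R\sqrt n$, and $x\le2\log(1+x)$ on $[0,1]$. Therefore
$$
\sum\kappa_t\le2\alpha\log\frac{\sigma_{T'}}{\sigma_1}\lesssim\ell,\qquad
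\mathbb E\big[R\tau_{T'}^{-1/2}\big]\mathbf 1\{T'<T\}\lesssim n^{-1/2}\le r_n .
\tag{12}
$$
Apply Lemma B.2(ii) given $A$. By Jensen's inequality, the expectation of its term $\eta$ is at most $\eta_\nu(D)$. In view of (11) and (12), it remains to prove
$$
\mathbb E\min\Big\{1,\Big(\sum\xi_t^2\Big)^{1/2}\Big\}\lesssim\sqrt{\kappa\ell}+\Psi((2-\alpha)\ell).
\tag{13}
$$

**Part (b): the jumps.** If $\alpha=2$, then $\xi_t=\kappa_t$ and (13) follows from (12).

Let $\alpha<2$. The increment $\tau_t-\tau_{t-1}$ is independent of $\tau_{t-1}$. So $\xi_t^\rho/\kappa_t$ has the law of $(A_2/A_1)^\rho$. By Fact C.3, its density at $x\ge2$ is at most
$$
\frac{\sin\pi\rho}{\pi\rho\,(x-1)^2}\le\frac{4(1-\rho)}{\rho\,x^2}.
$$
Put $V_t=\xi_t^\rho\,\mathbf 1\{\xi_t^\rho>2\kappa_t\}$. The densities of the $V_t$ on $(0,\infty)$ sum to at most $\Lambda/x^2$, where
$$
\Lambda=\frac{4(1-\rho)}\rho\sum\kappa_t\lesssim(2-\alpha)\ell .
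$$
If $\Lambda\ge1$, then (13) is trivial. Otherwise, use $\min\{1,\xi_t\}\le\xi_t^\rho\le2\kappa_t+V_t$ and split each $V_t$ at $\Lambda$. The left side of (13) is at most
$$
2\Big(\sum\kappa_t^2\Big)^{1/2}+\Big(\mathbb E\sum V_t^2\,\mathbf 1\{V_t\le\Lambda\}\Big)^{1/2}+\mathbb E\sum\min\{1,V_t\}\,\mathbf 1\{V_t>\Lambda\}.
$$
The three terms are bounded by $C\sqrt{\kappa\ell}$, $\Lambda$ and $\Lambda(1+\log(1/\Lambda))$, respectively. This proves (13). No independence between the $V_t$ was used.

**Part (c).** Apply Lemma B.2(ii) to the enlarged grid, cutting at the same level $\tau_{T'}$. Every relative increment is now at most $\kappa$. The sum of their squares below that level is thus at most $2\kappa\log(\tau_{T'}/\tau_1)$.

Since $\log A_1$ is integrable, $\mathbb E\log(\tau_{T'}/\tau_1)=2\log(\sigma_{T'}/\sigma_1)\lesssim\ell$. So the right side of (13) can be replaced by $\sqrt{\kappa\ell}$. In the same way, the expected number of added points is at most $1+2\log(\sigma_T/\sigma_1)/\log(1+\kappa)\le1+2T/\alpha$. ∎

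### B.6 Proof of Theorem 2.4

In this subsection, constants may also depend on $p$ and $q$. Let $\mu$ be the mean of $\nu$.

**Step 1: properties of the training law.** There are $r\in(0,1]$ and $c_0,C_0>0$ such that
$$
\int|y|^q\,d\nu\le C_0,\qquad\text{and}\qquad c_0\le\nu\le C_0,\quad p\le C_0\quad\text{on }B(\mu,2r).
\tag{14}
$$
For $\nu=p$ this is Assumption 2.3. For $\nu=\hat p_n$, we show that (14) holds on an event $\Omega_n$ whose probability tends to one.

Let $\mu_p$ be the mean of $p$, and choose $r$ so that $p$ is continuous and positive on $B(\mu_p,4r)$. Since $\int(\hat f_n)_+\ge1$,
$$
\int|y|^q\,\hat p_n(y)\,dy\le\frac{\|K\|_1}n\sum_i(|X^{(i)}|+1)^q .
$$
The law of large numbers gives the moment bound. Hölder's inequality then gives $|\mu-\mu_p|\lesssim\Delta_n^{1-1/q}$, which tends to $0$ in probability.

It now suffices to show that $\hat p_n\to p$ uniformly on $B(\mu_p,3r)$, in probability. Only a fixed finite set of shells contributes to $\tilde f$ on this ball, and these have $h_k\asymp h_0\to0$. By continuity, $\mathbb E\tilde f\to p$ uniformly there.

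On the same ball, $\tilde f$ is an average of $n$ i.i.d. functions. Their size and variance are $O(h_0^{-d})$, and their Lipschitz constant is $O(h_0^{-d-1})$. As $nh_0^d$ grows polynomially, Bernstein's inequality on a net of polynomial size gives $\sup|\tilde f-\mathbb E\tilde f|\to0$ in probability.

For large $n$, the observations moved to the origin add at most $M\|K\|_\infty/(nh_0^d)$ to the supremum in expectation. Finally, $\int(\hat f_n)_+\to1$ in probability. This proves (14).

**Step 2: the denoiser at low noise.** For $|x-\mu|\le r$ and $\tau\le r^2$, (14) gives
$$
|D_\nu(x,\tau)-x|\le\frac{\int|y-x|e^{-|y-x|^2/2\tau}\,\nu(dy)}{\int e^{-|y-x|^2/2\tau}\,\nu(dy)}
\le\frac{C\tau^{(d+1)/2}+re^{-r^2/2\tau}}{c\,\tau^{d/2}}\le C_1\sqrt\tau .
\tag{15}
$$
Here the numerator is split at $|y-x|=r$, and the denominator is restricted to $|y-x|\le\sqrt\tau$.

**Step 3: a long step collapses the output.** For $0<\varepsilon\le r/4$, set
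$$
\tau_-=c_1\varepsilon^2,\qquad\tau_+=C_2\,\varepsilon^{-2/(q-1)},
$$
where $c_1<1$ is small and $C_2>1$ is large, independently of $\varepsilon$. Fix a grid with an index $t\ge2$ such that $\tau_{t-1}\le\tau_-$ and $\tau_t\ge\tau_+$. We claim that the chain (4) driven by $D_\nu$ satisfies
$$
\mathbb P\big(|\widehat X_1-\mu|\le4\varepsilon\big)\ge3/4 .
\tag{16}
$$

*Before the long step.* In the coordinates (8), consider the event
$$
G=\big\{|\widehat U_t|\le1,\ \text{ and }\ |m(\widehat U_j,u_j)-\mu|\le\varepsilon\text{ for }t\le j\le T\big\}.
$$
First run (8) with zero drift. Then $\widehat U_j=W_{u_j}$ for a Brownian motion $W$. Let $g_u(y)=e^{y\cdot W_u-u|y|^2/2}$, and define the martingales
$$
F_u=\int g_u\,d\nu,\qquad N_u=\int(y-\mu)(g_u(y)-1)\,\nu(dy).
$$
By (7), $m(W_u,u)-\mu=N_u/F_u$. Since $g_u(y)$ is a Gaussian likelihood ratio,
$$
\mathbb E|g_u(y)-1|\le\min\{2,\sqrt u\,|y|\}\le2(\sqrt u\,|y|)^{q-1}.
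$$
Hence $\mathbb E|N_u|+\mathbb E|F_u-1|\le Cu^{(q-1)/2}$ by (14). By Doob's inequality, $|N_u|\le\varepsilon/2$ and $F_u\ge1/2$ for all $u\le1/\tau_+$, except with probability at most
$$
C\tau_+^{-(q-1)/2}/\varepsilon=CC_2^{-(q-1)/2}.
$$
Also $\mathbb P(|W_{u_t}|>1)\le d/\tau_+$. For large $C_2$, the event $G$ has probability at least $15/16$ under zero drift.

Next run (8) with the drift $m\,\mathbf 1\{|m-\mu|\le\varepsilon\}$. On the indices $T,\dots,t$, the KL divergence between this chain and the driftless one is at most $(|\mu|+1)^2/(2\tau_+)$. For large $C_2$, Pinsker's inequality shows that $G$ now has probability at least $7/8$. On $G$, this chain has the same transition densities as the chain driven by $D_\nu$. Thus $\mathbb P(G)\ge7/8$ for the latter.

*The long step.* Write $\zeta_j=\sqrt{\tau_{j-1}(1-\lambda_j)}\,Z_j$. Then
$$
\widehat X_{t-1}-\zeta_t=\tau_{t-1}\widehat U_t+(1-\lambda_t)\,m(\widehat U_t,u_t).
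$$
As $\lambda_t\le\tau_-$, on $G$ this point is within $\varepsilon+\tau_-(1+|\mu|)\le2\varepsilon$ of $\mu$, for small $c_1$.

*After the long step.* Each coordinate of $\zeta_t$ has variance at most $\tau_-$. For $j<t$, each coordinate of $\zeta_j$ has variance at most $\tau_j-\tau_{j-1}$. By Kolmogorov's inequality, all partial sums $\zeta_t+\dots+\zeta_j$ have norm at most $\varepsilon$, except with probability $2d\tau_-/\varepsilon^2\le1/8$.

While the chain stays in $B(\mu,r)$, (15) bounds its accumulated drift by
$$
\sum_{j<t}(1-\lambda_j)C_1\sqrt{\tau_j}=C_1\sum_{j<t}\frac{\tau_j-\tau_{j-1}}{\sqrt{\tau_j}}\le2C_1\sqrt{\tau_-}\le\varepsilon .
$$
On the intersection of $G$ with the event on partial sums, induction gives $|\widehat X_j-\mu|\le4\varepsilon\le r$ for all $j<t$. This proves (16).

**Step 4: no schedule avoids long steps.** Realize the grid as $\tau_t=S(\sigma_t^\alpha)$, where $S$ is the subordinator of Fact C.3. Let $\theta_*=\frac14(\tau_-/2)^\rho$. For $\theta\le\theta_*$,
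$$
\mathbb P(S(\theta)>\tau_-)\le\frac{1-\mathbb Ee^{-S(\theta)/\tau_-}}{1-e^{-1}}\le\frac{1/4}{1-e^{-1}}<\frac12 .
$$
Suppose that $\sigma_1\le8^{-1/\alpha_0}\sqrt{\tau_-/2}$ and $\sigma_T\ge1$. Then $\sigma_1^\alpha\le\theta_*/2$ and $\sigma_T^\alpha\ge\theta_*$.

Let $E$ be the event that, at some $\theta\in(\theta_*/2,\theta_*]$, we have $S(\theta-)\le\tau_-$ and $S$ jumps by at least $\tau_+$. On $E$ the grid has an index as in Step 3. There is at most one such jump, so the compensation formula gives
$$
\mathbb P(E)=\frac{(2/\tau_+)^\rho}{\Gamma(1-\rho)}\int_{\theta_*/2}^{\theta_*}\mathbb P(S(\theta)\le\tau_-)\,d\theta
\ge\frac{(\tau_-/\tau_+)^\rho}{16\,\Gamma(1-\rho)}
\ge c\,(2-\alpha)\,\varepsilon^{\alpha q/(q-1)}.
\tag{17}
$$
The last step uses $1/\Gamma(1-\rho)=(1-\rho)/\Gamma(2-\rho)\ge1-\rho$.

**Step 5: final bounds.** By (14), $p$ gives mass at most $C\varepsilon^d$ to $B(\mu,4\varepsilon)$.

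For (a), fix $\varepsilon$ with $C\varepsilon^d\le1/4$. By (16), $\mathrm{TV}(p,q_A^{D_\nu})\ge1/2$ on $E$. Now apply (17).

For (b), (16) and (17) give
$$
\mathrm{TV}\big(p,\mathbb E_Aq_A^{D_\nu}\big)\ge\tfrac34c\,(2-\alpha)\,\varepsilon^{\alpha q/(q-1)}-C\varepsilon^d .
$$
If $d>\alpha q/(q-1)$, the right side is positive for a sufficiently small fixed $\varepsilon$.

**Step 6: approximate minimizers.** Fix $\nu$, $\alpha$ and the schedule. For a denoiser $D$, let
$$
H_t(A,x)=\min\big\{1,\sqrt{u_{t-1}-u_t}\,|(D-D_\nu)(x,\tau_t)|\big\}.
$$
By (8), this bounds the TV distance between the two reverse kernels at $x$. Telescoping gives
$$
\mathbb E_A\mathrm{TV}(q_A^D,q_A^{D_\nu})\le\sum_{t=2}^T\mathbb EH_t(A,\widehat X_t),
$$
where $\widehat X$ is driven by $D_\nu$.

For the forward chain started from $\nu$, we have $\mathbb EH_t(A,X_t)\le\eta_\nu(D)$. The law of $(A,\widehat X_t)$ does not depend on $D$. It is absolutely continuous with respect to the law of $(A,X_t)$, because both states have positive densities given $A$. Since $H_t\le1$, the sum tends to $0$ as $\eta_\nu(D)\to0$. ∎

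### B.7 Proof of Corollary 2.1

For the stated schedules, $\ell\asymp\log n$. The terms $\sigma_1^{\bar a}$, $\sqrt{\kappa\ell}$ and $\iota(\sigma_T)$ are all $O(r_n)$. The jump term is $O((2-\alpha)\log^2n)$ if $2-\alpha\ge1/n$, and $O(n^{-1}\log^2n)=O(r_n)$ otherwise. The upper bound follows from Theorem 2.3(b) in expectation.

Theorem 2.2 gives the lower bound $r_n$. For large $L$ and $M$, the class $\mathcal C$ contains a fixed Student density of tail index $\max\{\gamma,2\}$, which satisfies Assumption 2.3. For large $n$, we have $\sigma_1\le\sigma_*$ and $\mathbb P(\Omega_n)\ge1/2$. Theorem 2.4(a) then gives the lower bound $2-\alpha$. ∎

## Appendix C. Useful technical results

**Lemma C.1 (Localization).** For all $f$ and $(f_k)$,
$$
\sum_k\|\chi_kf\|_{W^{\beta,2}}^2\lesssim\|f\|_{W^{\beta,2}}^2,\qquad
\Big\|\sum_k\chi_kf_k\Big\|_{W^{\beta,2}}^2\lesssim\sum_k\|f_k\|_{W^{\beta,2}}^2 .
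$$

*Proof.* Each derivative of $\chi_k$ is bounded uniformly in $k$, and each point lies in at most two of the supports. Leibniz's rule proves both bounds for every integer order, including $0$. Both bounds concern linear maps between $W^{\beta,2}$ and $\ell^2(W^{\beta,2})$, which are weighted $L^2$ spaces on the Fourier side. Complex interpolation (Bergh and Löfström, 1976, Chapter 5) gives the remaining orders. ∎

**Fact C.2 (Filtering and Girsanov; Liptser and Shiryaev, 2001, Chapters 7–8; see also Eldan, 2013).** Let $X\sim\nu$ be bounded and independent of a Brownian motion $W$, and let $U_u=uX+W_u$. Given $(U_v)_{v\le u}$, the law of $X$ is proportional to $e^{y\cdot U_u-u|y|^2/2}\nu(dy)$. Its mean $m_u$ and covariance $\Sigma_u$ satisfy
$$
dU_u=m_u\,du+d\bar W_u,\qquad dm_u=\Sigma_u\,d\bar W_u,
$$
where $\bar W$ is a Brownian motion in the filtration of $U$.

Two processes with unit diffusion coefficient, the same initial law and bounded nonanticipating drifts $b,b'$ have path laws satisfying $\mathrm{KL}(P\|P')=\frac12\mathbb E_P\int|b_u-b_u'|^2\,du$.

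**Fact C.3 (Positive stable laws; Sato, 1999; Lamperti, 1958).** For $0<\rho<1$, the subordinator with $\mathbb Ee^{-zS(\theta)}=e^{-\theta(2z)^\rho}$ has jumps larger than $x$ at rate $(2/x)^\rho/\Gamma(1-\rho)$. The variable $A_1=S(1)$ has moments
$$
\mathbb EA_1^b=2^b\,\frac{\Gamma(1-b/\rho)}{\Gamma(1-b)},\qquad b<\rho .
$$
These are uniformly bounded for $\rho\in[\alpha_0/2,1]$ and $b\in[-2,\alpha_0/4]$, where $A_1=2$ if $\rho=1$. For $\rho<1$ and independent copies $A_1,A_2$, the variable $(A_2/A_1)^\rho$ has density
$$
\frac{\sin\pi\rho}{\pi\rho}\cdot\frac1{x^2+2x\cos\pi\rho+1},\qquad x>0 .
$$

**Fact C.4 (Yarotsky, 2017, Theorem 1).** For $\varepsilon\in(0,1)$, every function in the unit ball of $W^{1,\infty}([0,1]^k)$ is uniformly approximated within $\varepsilon$ by a ReLU network with at most $C(k)\,\varepsilon^{-k}\log(e/\varepsilon)$ parameters.
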